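# Limit Cycles and Arbitrary Dynamics in a Smooth Saddle Point Flow for Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract—** Dürr and Ebenbauer gave a projection-free flow for linear programs and suggested a Lyapunov-type equation for matrix multipliers. We show that the combination of the two does not solve semidefinite programs, even when the feasible set is a linear parametrization of the semidefinite cone and the saddle point is unique and locally exponentially stable. In this class, global convergence holds for all parametrizations exactly when the optimal multiplier is a multiple of the identity. One 2×2 matrix inequality can produce an attracting periodic orbit. With larger matrices, every smooth flow on a closed manifold occurs on an attracting invariant manifold, up to a time scale, a $C^1$-small error and one additional rotation. The counterexamples have small constraint matrices. They carry over to descent-ascent on the square Burer–Monteiro factorization.

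## I. INTRODUCTION

This paper is concerned with solving semidefinite programs

$$\inf_x\ c^\top x\quad\text{s.t.}\quad G(x):=\mathcal Ax-B\preceq0 \tag{1}$$

by a differential equation. Here $x\in\mathbb R^n$, and $\mathcal A$ is a linear map into the symmetric $m\times m$ matrices. The aim is to find a saddle point, with $\Lambda\succeq0$, of

$$L(x,\Lambda)=c^\top x+\operatorname{tr}(\Lambda G(x)). \tag{2}$$

For scalar constraints $a_i^\top x\le b_i$, Dürr and Ebenbauer [1] replaced the projection in the Arrow–Hurwicz–Uzawa flow [2] by a multiplicative law:

$$\dot x=-c-\sum_i(\lambda_i+\dot\lambda_i)a_i,\qquad \dot\lambda_i=\lambda_i(a_i^\top x-b_i). \tag{3}$$

If the saddle point is unique, it attracts every solution with $\lambda(0)>0$, however the data are scaled [1], [3]. The same paper suggests, without analysis, a law for matrix multipliers. Inserting it into (3) gives

$$\dot x=-c-\mathcal A^\top(\Lambda+\dot\Lambda), \tag{4a}$$

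$$\dot\Lambda=\tfrac12\big(G(x)\Lambda+\Lambda G(x)\big). \tag{4b}$$

This vector field is polynomial, keeps $\Lambda$ positive definite, and reduces to (3) for diagonal matrices. It is also the descent-ascent flow of the augmented Lagrangian of the dual program under the Burer–Monteiro substitution $\Lambda=UU^\top$ [4], with $U$ square. We ask whether it converges, and what it can do if it does not.

Convergence of flows like (3) is usually proved with a Bregman function, which is available when the multiplier follows a Hessian metric [5]–[7]. The substitution $\Lambda=UU^\top$ does not in general have this structure [8]. That rules out one proof but leaves the question open. For instance, pure descent in a square factor reaches a global minimum from almost every initial value in standard settings [9].

Cycles are known for min-max dynamics of specially designed nonconvex functions [10], [11], and for best response dynamics in concave games [12]. Replicator dynamics of general matrix games can approximate arbitrary systems [13]. In our setting the Lagrangian is bilinear, the nonlinearity is fixed, and the scalar version converges. We know of no earlier counterexample for (4).

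All our results concern *elementary* programs, in which $\mathcal A$ is bijective, $B=0$, and the optimal multiplier $\Lambda^*$ is positive definite.

Firstly, (4) converges globally for every such $\mathcal A$ if and only if $\Lambda^*$ is a multiple of the identity (Theorem 3).

Secondly, the failure is unrestricted. For suitable $m$ and small $\mathcal A$, the flow approximates any given smooth flow on a closed manifold, together with a fast rotation, on an attracting invariant manifold (Theorem 4). The condition number of $\Lambda^*$ can be arbitrarily close to one. This gives any finite number of attracting cycles, as well as positive entropy.

Finally, an attracting cycle exists already for $m=2$ (Theorem 5). Thus convergence fails for an open set of data and initial values in the smallest matrix size.

The mechanism is three-wave resonance, which is classical in fluid and plasma physics [14]. The idea of programming an equation so that it contains a given vector field goes back to work such as [15], [16]. What is specific to (4) is that noncommutativity lets us prescribe all resonant coefficients independently.

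Section II collects notation and two persistence theorems. Section III contains the general results, Section IV the 2×2 example, and Section V the conclusions.

## II. BACKGROUND

Let $\mathbb S^m$ be the space of real symmetric $m\times m$ matrices, with $\langle X,Y\rangle=\operatorname{tr}(XY)$ and $X\circ Y=\frac12(XY+YX)$. The adjoint of $\mathcal A$ is $\mathcal A^\top$, and we put $p=c+\mathcal A^\top\Lambda$. The imaginary unit is $\mathrm i$, and $S^1=\mathbb R/2\pi\mathbb Z$. Closed manifolds are compact and have no boundary.

A closed invariant $C^1$ submanifold is *normally hyperbolic* if the linearized dynamics expand or contract its normal directions exponentially, and more strongly than its tangent directions. It is *normally attracting* if all normal directions are contracted, and it then attracts a neighborhood. A circle of equilibria is normally hyperbolic if the linearization has a simple zero eigenvalue and no other eigenvalue on the imaginary axis.

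*Theorem 1 ([17], [18]):* Let $\mathcal N$ be normally hyperbolic for a $C^1$ diffeomorphism or vector field. Then $\mathcal N$ has a neighborhood in which the largest invariant set of every sufficiently small $C^1$ perturbation is a normally hyperbolic $C^1$ manifold. This manifold tends to $\mathcal N$ in $C^1$ as the perturbation tends to zero. It is normally attracting if $\mathcal N$ is.

*Theorem 2 ([19]):* Consider a smooth system $\dot y=\mu f(y,w)$, $\dot w=g(y,w,\mu)$. Suppose that $w_0$ is smooth, $g(y,w_0(y),0)=0$, and $\partial_wg$ is Hurwitz at these points. Over any closed ball, and for small $\mu>0$, there is a locally invariant graph $w=w_\mu(y)$ with $w_\mu\to w_0$ in $C^2$. The linearized flow contracts transversally to it at an exponential rate independent of $\mu$.

## III. MAIN RESULTS

We call (1) *elementary* under the following assumptions.

(A1) The map $\mathcal A:\mathbb R^n\to\mathbb S^m$ is bijective, and $B=0$.

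(A2) $c=-\mathcal A^\top\Lambda^*$ for some $\Lambda^*\succ0$.

Such a program is strictly feasible. Its unique saddle point is $(0,\Lambda^*)$, and this point is strictly complementary. Linearizing (4) there gives $\ddot x+S(\dot x+x)=0$, where $Sx=\mathcal A^\top(\Lambda^*\circ\mathcal Ax)$ is positive definite. The saddle point is therefore locally exponentially stable.

When $\mathcal A$ is small, this linearization describes weakly damped oscillators. We choose their frequencies in resonance, so that the quadratic terms of (4b) can compete with the damping. Lemma 1 reduces (4) to an averaged system. Lemma 2 exhibits a stable oscillation in a system of that form. Lemma 3 shows that all systems of that form occur.

Fix $\Lambda^*\succ0$. Let $E_1,\dots,E_n$ be a basis of $\mathbb S^m$ that is orthonormal for $(X,Y)_*=\langle\Lambda^*\circ X,Y\rangle$. Define

$$F_k=\Lambda^*\circ E_k,\qquad T_{kjl}=\langle F_k,E_j\circ E_l\rangle. \tag{5}$$

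Then $\langle F_k,E_j\rangle=\delta_{kj}$ and $T_{kjl}=T_{klj}$. Given positive integers $\omega_j$, called frequencies, consider the elementary program with

$$\mathcal Ax=\epsilon\sum_j\omega_jx_jE_j,\qquad\epsilon>0. \tag{6}$$

Its *averaged field* $H$ on $\mathbb C^n$ is

$$H_j(\zeta)=-\omega_j^2\zeta_j+\sum_{\omega_k+\omega_l=\omega_j}\omega_lT_{kjl}\,\zeta_k\zeta_l+\sum_{\omega_l-\omega_k=\omega_j}(\omega_kT_{ljk}-\omega_lT_{kjl})\,\bar\zeta_k\zeta_l, \tag{7}$$

where the sums run over ordered pairs $(k,l)$. Put $J=\operatorname{diag}(\mathrm i\omega_j)$ and $\rho_\theta=e^{\theta J}$. The field $H$ commutes with the rotations $\rho_\theta$. Multiplying $T$ by a positive constant amounts to rescaling $\zeta$.

Suppose that the first $d$ frequencies lie in $\{1,2,3\}$ and the others equal $7$. Then no resonance involves an index $j>d$. These *idle* modes satisfy $\dot\zeta_j=-49\zeta_j$ and do not enter the other equations. It therefore suffices to specify $d$ orthonormal matrices and complete them to a basis.

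*Lemma 1:* Let $\mathcal N$ be a normally hyperbolic manifold of $H$, contained in the interior of a closed ball. For small $\epsilon$, there are smooth coordinates $\zeta$, ranging over this ball, in which (4) with the data (6) becomes

$$\frac{d\zeta}{ds}=\frac2\epsilon J\zeta+H(\zeta)+\epsilon R(\zeta,\epsilon),\qquad s=\frac{\epsilon^2t}2. \tag{8}$$

Here $R$ is smooth up to $\epsilon=0$, and $\Lambda\succ0$ throughout the ball.

System (8) has a normally hyperbolic manifold $\mathcal N_\epsilon$ that tends to $\mathcal N$ in $C^1$. It is normally attracting if $\mathcal N$ is. If $\mathcal N$ is a circle not containing $0$, then $\mathcal N_\epsilon$ is a periodic orbit.

*Proof:* Write $\Lambda=\Lambda^*+\epsilon\sum_jq_jF_j$ and $x=\epsilon v$. Then $\Lambda\succ0$ for bounded $q$ and small $\epsilon$. Let a prime denote differentiation with respect to $\epsilon t$. Pairing (4b) with $E_j$ and using (4a), we obtain

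$$q_j'=\omega_jv_j+\epsilon\sum_{k,l}\omega_lT_{kjl}q_kv_l,\qquad v_j'=-\omega_j(q_j+\epsilon q_j').$$

For $\zeta_j=\frac12(v_j+\mathrm iq_j)$ this reads

$$\zeta_j'=\mathrm i\omega_j\zeta_j+\frac\epsilon2\Big[-\omega_j^2(\zeta_j+\bar\zeta_j)+\sum_{k,l}\omega_lT_{kjl}(\zeta_k-\bar\zeta_k)(\zeta_l+\bar\zeta_l)\Big]+O(\epsilon^2).$$

Consider a monomial $\zeta^\alpha\bar\zeta^\beta$ in the bracket with $\omega^\top(\alpha-\beta)\ne\omega_j$. As usual in averaging [20], it is removed at order $\epsilon$ by adding a suitable multiple of $\epsilon\zeta^\alpha\bar\zeta^\beta$ to $\zeta_j$. The resulting change of variables is a diffeomorphism on bounded sets for small $\epsilon$. The remaining monomials are those in (7), which proves (8).

The rotated variable $\rho_{-2s/\epsilon}\zeta$ obeys an equation whose right-hand side tends to $H$ in $C^2$ with respect to $\zeta$, uniformly in $s$. Choose $s_\epsilon\in\pi\epsilon\mathbb Z$ with $s_\epsilon\to1$, so that $\rho_{2s_\epsilon/\epsilon}$ is the identity. Near $\mathcal N$, the time-$s_\epsilon$ map of (8) then tends in $C^1$ to the time-one map of $H$. Theorem 1 gives a manifold $\mathcal N_\epsilon$ for this map.

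Fix $\epsilon$. For small $|s|$, the image of $\mathcal N_\epsilon$ under the time-$s$ map of (8) lies in the neighborhood of Theorem 1. It is also invariant under the time-$s_\epsilon$ map, so it is contained in $\mathcal N_\epsilon$. Thus $\mathcal N_\epsilon$ is invariant under the flow.

Finally, if $0\notin\mathcal N$, the first term of (8) excludes equilibria on $\mathcal N_\epsilon$. An invariant circle without equilibria is a periodic orbit. ■

*Lemma 2:* For $0\le\gamma\le5/2$, the points $(e^{\mathrm i\theta},e^{2\mathrm i\theta},e^{3\mathrm i\theta})$ form a normally attracting circle of equilibria of

$$\begin{aligned}
\dot\zeta_1&=-\zeta_1+\tfrac{15}7\bar\zeta_1\zeta_2-\tfrac87\bar\zeta_2\zeta_3,\\
\dot\zeta_2&=-4\zeta_2+(4-\gamma)\zeta_1^2+\gamma\bar\zeta_1\zeta_3,\\
\dot\zeta_3&=-9\zeta_3+9\zeta_1\zeta_2.
\end{aligned} \tag{9}$$

*Proof:* By symmetry it suffices to consider the equilibrium $(1,1,1)$. Its linearization splits into real and imaginary parts, with matrices

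$$\begin{bmatrix}8/7&1&-8/7\\8-\gamma&-4&\gamma\\9&9&-9\end{bmatrix},\qquad\begin{bmatrix}-22/7&23/7&-8/7\\8-3\gamma&-4&\gamma\\9&9&-9\end{bmatrix}.$$

The characteristic polynomials are

$$\sigma^3+\tfrac{83}7\sigma^2+\big(\tfrac{164}7-8\gamma\big)\sigma+\tfrac{72}7,\qquad\sigma\big(\sigma^2+\tfrac{113}7\sigma+\tfrac{426+6\gamma}7\big).$$

The first is Hurwitz, because $\frac{164}7-8\gamma\ge\frac{24}7$ and $\frac{83}7\cdot\frac{24}7>\frac{72}7$. The quadratic factor of the second has positive coefficients. ■

For given frequencies, a *resonant system* is one in which $\dot\zeta_j+\omega_j^2\zeta_j$ is a real linear combination of the monomials $\zeta_k\zeta_l$ with $\omega_k+\omega_l=\omega_j$ and $\bar\zeta_k\zeta_l$ with $\omega_l-\omega_k=\omega_j$.

*Lemma 3:* Let $\lambda_1,\lambda_2>0$ be distinct. Consider any resonant system on $\mathbb C^d$ with frequencies in $\{1,2,3\}$. Up to rescaling $\zeta$ and adding idle modes, it is the averaged field of an elementary program whose $\Lambda^*$ is a direct sum of copies of $\operatorname{diag}(\lambda_1,\lambda_2)$.

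*Proof:* We first find a tensor $T$, symmetric in its last two indices, for which (7) has the prescribed coefficients.

Let $j,k,l$ be distinct, with $\omega_j+\omega_k=\omega_l$. Put $t_j=T_{jkl}$, $t_k=T_{kjl}$ and $t_l=T_{ljk}$. The coefficients of $\zeta_j\zeta_k$ in $H_l$, of $\bar\zeta_k\zeta_l$ in $H_j$, and of $\bar\zeta_j\zeta_l$ in $H_k$ are

$$\omega_kt_j+\omega_jt_k,\qquad\omega_kt_l-\omega_lt_k,\qquad\omega_jt_l-\omega_lt_j. \tag{10}$$

The determinant of this linear map has modulus $2\omega_j\omega_k\omega_l\ne0$.

If $2\omega_j=\omega_l$, the coefficients of $\zeta_j^2$ in $H_l$ and of $\bar\zeta_j\zeta_l$ in $H_j$ are

$$\omega_jT_{jjl},\qquad\omega_j(T_{ljj}-2T_{jjl}). \tag{11}$$

These can also be prescribed freely. Different unordered triples of indices involve different entries of $T$, so the required tensor exists.

Next we realize $T$ by matrices, at first without orthonormality. For $\xi,\chi\in\mathbb R^d$, take

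$$\Lambda^*=\operatorname{diag}(\lambda_1,\lambda_2),\qquad E_j=\begin{bmatrix}\xi_j&\chi_j\\\chi_j&0\end{bmatrix}.$$

Formula (5) gives

$$T_{kjl}=\lambda_1\xi_k\xi_j\xi_l+\frac{\lambda_1+\lambda_2}2\big(\xi_k\chi_j\chi_l+\chi_k\xi_j\chi_l+\chi_k\chi_j\xi_l\big)+\frac{\lambda_1-\lambda_2}2\,\xi_k\chi_j\chi_l. \tag{12}$$

Direct sums of blocks add the tensors, and multiplying all $E_j$ by $r\in\mathbb R$ multiplies the tensor by $r^3$. The attainable tensors thus form a linear space.

Taking $\chi=0$ shows that this space contains all $\xi\otimes\xi\otimes\xi$, hence all fully symmetric tensors. Since $\lambda_1\ne\lambda_2$, (12) shows that it also contains all $\xi\otimes\chi\otimes\chi$. These span the tensors that are symmetric in the last two indices.

Finally, appending the two blocks belonging to $(\xi,0)$ and $(-\xi,0)$ leaves the tensor unchanged. It adds $2\lambda_1\xi\xi^\top$ to the Gram matrix $\big((E_j,E_k)_*\big)$. With finitely many such pairs we make the Gram matrix a positive multiple of the identity. Normalizing the $E_j$ then multiplies $T$ by a positive constant. ■

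We can now decide for which optimal multipliers the convergence of (3) survives.

*Theorem 3:* Fix $\Lambda^*\succ0$.

1. If $\Lambda^*$ is a multiple of the identity, then for every elementary program with this multiplier, every solution of (4) with $\Lambda(0)\succ0$ converges to $(0,\Lambda^*)$.
2. Otherwise, there is an elementary program with this multiplier for which (4) has a nonconstant periodic solution with $\Lambda\succ0$.

*Proof:* Let $\Lambda^*=\lambda I$, and put

$$V=\tfrac12\|x+p\|^2+\operatorname{tr}\Lambda-\lambda\log\det\Lambda. \tag{13}$$

This function has compact sublevel sets in $\{\Lambda\succ0\}$. Equation (4a) says $\frac d{dt}(x+p)=-p$. Since $p=\mathcal A^\top(\Lambda-\Lambda^*)$,

$$\dot V=-p^\top(x+p)+\langle\Lambda-\Lambda^*,\mathcal Ax\rangle=-\|p\|^2.$$

A solution with $p\equiv0$ has $\Lambda\equiv\Lambda^*$, and then $x\equiv0$ by (4b). LaSalle's principle proves the first statement.

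For the second, an orthogonal conjugation makes $\Lambda^*$ diagonal, with first entries $\lambda_1>\lambda_2$. Choose $1<r<\lambda_1/\lambda_2$. Let $E_1,E_2$ be the normalizations of

$$\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\begin{bmatrix}r&0\\0&-1\end{bmatrix},$$

extended by zeros. They are orthogonal. Give them the frequencies $1$ and $2$, and let all other modes be idle. Up to a common positive factor,

$$T_{112}=\tfrac12(\lambda_1+\lambda_2)(r-1)>0,\qquad T_{211}-2T_{112}=\lambda_1-\lambda_2r>0.$$

By (11), after rescaling $\zeta_1$ and $\zeta_2$ the averaged system is

$$\dot\zeta_1=-\zeta_1+\bar\zeta_1\zeta_2,\qquad\dot\zeta_2=-4\zeta_2+4\zeta_1^2.$$

It has the circle of equilibria $(e^{\mathrm i\theta},e^{2\mathrm i\theta})$. At $(1,1)$, the real and imaginary parts of the linearization have characteristic polynomials $\sigma^2+4\sigma-8$ and $\sigma(\sigma+6)$. The circle is therefore normally hyperbolic, and Lemma 1 applies. ■

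The periodic solution just constructed is unstable. The main theorem shows what can happen on attracting sets.

*Theorem 4:* Let $W$ be a smooth vector field on a closed manifold $\mathcal M$. Let $\eta>0$, and let $\lambda_1,\lambda_2>0$ be distinct. There is an elementary program, whose $\Lambda^*$ has only the eigenvalues $\lambda_1$ and $\lambda_2$, with the following property.

System (4) has a normally attracting manifold in $\{\Lambda\succ0\}$ that is $C^1$-diffeomorphic to $\mathcal M\times S^1$. In suitable coordinates $(\phi,\theta)$, the flow on it is

$$\dot\phi=\nu_1\big(W(\phi)+R_1(\phi,\theta)\big),\qquad\dot\theta=\nu_2\big(1+R_2(\phi,\theta)\big), \tag{14}$$

where $\nu_1,\nu_2>0$ are constants and $\|R_1\|_{C^1},\|R_2\|_{C^1}<\eta$.

*Proof:* *Step 1: Reduction to a polynomial field.* Embed $\mathcal M$ in $\mathbb R^N$, and let $\pi$ be the nearest-point projection on a compact tubular neighborhood. Choose $\ell>0$ strictly larger than the exponential growth rates of the linearized flow of $W$ in both time directions. The field

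$$\widetilde W(y)=W(\pi(y))-3\ell\,(y-\pi(y))$$

extends $W$ and contracts the normal directions of $\mathcal M$ at rate $3\ell$.

By Theorem 1, every field $Q$ sufficiently $C^1$-close to $\widetilde W$ has a normally attracting manifold $\mathcal M_Q$ with the following properties:

- Its tangent rates have modulus less than $\ell$, and its normal contraction rate exceeds $2\ell$.
- The map $\pi:\mathcal M_Q\to\mathcal M$ is a $C^1$ diffeomorphism.
- This map carries $Q$ to a field $W_Q$ with $\|W_Q-W\|_{C^1}<\eta/2$.

Choose a polynomial field $P(y)=\sum_{|\alpha|\le D}P_\alpha y^\alpha$, with $D\ge1$, in the interior of this set of fields.

*Step 2: A resonant system that evaluates $P$.* Start with (9) for $\gamma=0$. For each multi-index with $1\le|\alpha|\le D$, add a mode $u_\alpha$ of frequency $1$ and a mode $w_\alpha$ of frequency $2$. Put $u_0=\zeta_1$, $w_0=\zeta_2$ and $u=(u_{e_1},\dots,u_{e_N})$, where the $e_k$ are the unit multi-indices. For each $\alpha\ne0$ fix $k=k(\alpha)$ with $\alpha_k\ge1$. For $\mu>0$ consider

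$$\begin{aligned}
\dot u&=-u+\zeta_2\bar u+\mu\,\bar\zeta_1\sum_{|\alpha|\le D}P_\alpha w_\alpha,\\
\dot w_\alpha&=-4w_\alpha+4u_{e_k}u_{\alpha-e_k},&&|\alpha|\ge1,\\
\dot u_\alpha&=-u_\alpha+\bar\zeta_1w_\alpha,&&|\alpha|\ge2.
\end{aligned} \tag{15}$$

Together, (9) and (15) form a resonant system. The new modes do not act on (9).

Restrict to the invariant set $\zeta_1=\zeta_2=\zeta_3=1$. There $y=\operatorname{Re}u$ satisfies

$$\dot y=\mu\sum_\alpha P_\alpha\operatorname{Re}w_\alpha.$$

For $\mu=0$, the other variables are at rest when $u_\alpha=w_\alpha=y^\alpha$. Order them by degree, starting with $\operatorname{Im}u$ and placing $w_\alpha$ before $u_\alpha$ when $|\alpha|\ge2$. Their linearization is then triangular, with eigenvalues in $\{-1,-2,-4\}$.

Theorem 2 gives a locally invariant graph $\Gamma$ over a ball containing the tubular neighborhood. The flow on it is $\dot y=\mu Q(y)$, where $Q\to P$ in $C^1$ as $\mu\to0$. For small $\mu$, Step 1 applies to $Q$. Let $\mathcal M'\subset\Gamma$ be the lift of $\mathcal M_Q$.

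*Step 3: Normal attraction.* Put $\mathcal N=\bigcup_\theta\rho_\theta\mathcal M'$, and consider the nested, locally invariant manifolds

$$\mathcal N\subset\bigcup_\theta\rho_\theta\Gamma\subset\big\{(\zeta_1,\zeta_2,\zeta_3)\text{ lies on the circle of Lemma 2}\big\}.$$

The linearized flow on the normal bundle of $\mathcal N$ is block triangular with respect to this chain. The first diagonal block contracts at a rate exceeding $2\ell\mu$. The other two contract at rates independent of $\mu$, by Theorem 2 and Lemma 2.

Tangent rates have modulus less than $\ell\mu$, since the direction of rotation is neutral. Thus $\mathcal N$ is normally attracting for small $\mu$, and it remains so when idle modes are added. Fix such a $\mu$.

*Step 4: Return to (4).* By Lemma 3, the system just constructed is the averaged field $H$ of an elementary program of the required kind. Lemma 1 gives normally attracting manifolds $\mathcal N_\epsilon\to\mathcal N$. Near $\mathcal N$, define the smooth maps

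$$\theta=\arg\zeta_1,\qquad\phi=\pi\big(\operatorname{Re}(e^{-\mathrm i\theta}u)\big).$$

They identify $\mathcal N$ with $\mathcal M\times S^1$, and hence also $\mathcal N_\epsilon$ for small $\epsilon$. On $\mathcal N$ we have $d\phi(H)=\mu W_Q(\phi)$.

Moreover, $d\phi(J\zeta)=0$ and $d\theta(J\zeta)=1$ identically. Consequently (8) gives

$$\frac{d\phi}{ds}=d\phi(H+\epsilon R),\qquad\frac{d\theta}{ds}=\frac2\epsilon+d\theta(H+\epsilon R).$$

Regard these as functions on $\mathcal M\times S^1$, by restriction to $\mathcal N_\epsilon$. The first right-hand side tends to $\mu W_Q$ in $C^1$. The last term of the second stays bounded in $C^1$. For small $\epsilon$ this is (14), with $\nu_1=\mu\epsilon^2/2$ and $\nu_2=\epsilon$. ■

*Corollary 1:* For every $K$, there is an elementary program for which (4) has at least $K$ attracting periodic orbits. There is also one for which (4) has a normally attracting four-dimensional manifold whose return map to a global section has positive topological entropy.

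*Proof:* For the first claim, take $\mathcal M=S^1$ and $W(\phi)=-\sin(K\phi)$, and use $\theta$ as time in (14). For small $\eta$, the resulting scalar field points into an interval around each sink of $W$ and has negative $\phi$-derivative there. The return map is therefore a contraction of each of these $K$ intervals.

For the second, let $W$ be the suspension flow of a hyperbolic automorphism $\psi$ of the torus $\mathbb T^2$. For small $\eta$, the field (14) is positively transverse to all fibers $\mathbb T^2\times S^1$. So is every convex combination of it with $(W,0)$. Its return map is thus homotopic to $\psi\times\mathrm{id}$.

By Manning's theorem [21], the entropy of a continuous self-map of a closed manifold is at least the logarithm of its spectral radius on first homology. That radius exceeds one here. ■

We close this section with three comments.

First, the results are robust. By Theorem 1, the attracting manifolds persist under all small changes of $(\mathcal A,B,c)$. The extra circle in Theorem 4 cannot be omitted in general, because the saddle point is the only equilibrium with $\Lambda\succ0$.

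Second, the results carry over to the Burer–Monteiro descent-ascent flow, for any gains and penalty parameter fixed independently of the data. The correspondence is given in Appendix VI-B.

Third, one may try to repair (4b) by changing its arithmetic mean. Let $h:(0,\infty)^2\to(0,\infty)$ be analytic and symmetric, with $h(\lambda,\lambda)=\lambda$. As in [22], define in an eigenbasis of $\Lambda$

$$[M(\Lambda)G]_{ij}=h(\lambda_i,\lambda_j)G_{ij}. \tag{16}$$

Each law $\dot\Lambda=M(\Lambda)G$ reduces to the one in (3) for diagonal matrices.

*Corollary 2:* Replace (4b) by $\dot\Lambda=M(\Lambda)G$. If $h$ is the logarithmic mean $(\lambda_1-\lambda_2)/(\log\lambda_1-\log\lambda_2)$, every solution with $\Lambda(0)\succ0$ converges to the saddle point, for every elementary program. For every other $h$, Theorem 4 holds for some pair $\lambda_1\ne\lambda_2$.

The first assertion is the standard Lyapunov argument for matrix exponentiated gradients [23]. Both are proved in Appendix VI-A.

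## IV. EXAMPLE

Lemma 3 uses large matrices. We now show that one 2×2 inequality in three variables already gives an attracting cycle. Let

$$X=\frac{(1,4,2)}{\sqrt{21}},\qquad Z=\frac{(-42,-1,23)}{\sqrt{2294}},\qquad Y=Z\times X.$$

These vectors are orthonormal. For $\delta>0$ and $j=1,2,3$, put

$$\Lambda^*=\begin{bmatrix}1&0\\0&\delta^2\end{bmatrix},\qquad E_j=\begin{bmatrix}X_j&Y_j/\sqrt{1+\delta^2}\\Y_j/\sqrt{1+\delta^2}&Z_j/\delta\end{bmatrix},\qquad\omega_j=j. \tag{17}$$

*Theorem 5:* For every sufficiently small $\delta>0$, and every sufficiently small $\epsilon>0$ depending on $\delta$, system (4) with the data (6), (17) has an exponentially stable periodic orbit in $\{\Lambda\succ0\}$.

*Proof:* We have $(E_j,E_k)_*=X_jX_k+Y_jY_k+Z_jZ_k$, so the $E_j$ are orthonormal. From (5),

$$\lim_{\delta\to0}\delta T_{kjl}=Z_kZ_jZ_l+\tfrac12Y_k(Y_jZ_l+Y_lZ_j)=\tfrac12\big(Z_j\Pi_{kl}+Z_l\Pi_{kj}\big),$$

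where

$$\Pi=I-XX^\top=\frac1{21}\begin{bmatrix}20&-4&-2\\-4&5&-8\\-2&-8&17\end{bmatrix}.$$

Multiply $T$ by $21\sqrt{2294}\,\delta$, which only rescales $\zeta$. The entries needed in (7) then have the limits

$$T_{112}=74,\quad T_{211}=168,\quad T_{123}=-45,\quad T_{213}=122,\quad T_{312}=169.$$

By (10) and (11), the averaged system tends to

$$\begin{aligned}
\dot\zeta_1&=-\zeta_1+20\,\bar\zeta_1\zeta_2-28\,\bar\zeta_2\zeta_3,\\
\dot\zeta_2&=-4\zeta_2+74\,\zeta_1^2+304\,\bar\zeta_1\zeta_3,\\
\dot\zeta_3&=-9\zeta_3+32\,\zeta_1\zeta_2.
\end{aligned}$$

Replace $\zeta_j$ by $r_j\zeta_j$, where

$$r_1=\frac3{\sqrt{3986}},\qquad r_2=\frac3{28},\qquad r_3=\frac8{21}r_1.$$

The result is (9) with $\gamma=4864/1993<5/2$. By Lemma 2 and Theorem 1, the averaged system has a normally attracting circle for small $\delta$. Lemma 1 turns it into the required periodic orbit. ■

By Theorem 1, the cycle persists for all nearby data.

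## V. SUMMARY AND FUTURE WORK

The convergence of the linear programming flow (3) does not extend to its matrix version (4). On elementary programs, it survives for all constraint maps only when the optimal multiplier is scalar. Attracting cycles appear for 2×2 matrices, and approximations of arbitrary flows on closed manifolds appear for larger ones. The source of both is the nonsymmetric term in (12).

Our counterexamples are weakly damped, and the thresholds for $\epsilon$ and $\delta$ are not explicit. We do not know whether, for a given program, a sufficiently large penalty parameter restores convergence from all initial values. We also do not know whether (4) can have unbounded solutions on elementary programs. The results do not concern the other flow in [1], which treats strictly convex problems with an inverse Hessian.

## VI. APPENDIX

### A. Proof of Corollary 2

Since $h$ is analytic, the double Cauchy integral formula shows that $M(\Lambda)$ depends smoothly on $\Lambda$. The operator $M(\Lambda)$ is self-adjoint and positive definite, and it acts blockwise on block diagonal matrices.

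Use the inner product $(X,Y)_*=\langle M(\Lambda^*)X,Y\rangle$, and replace (5) by

$$F_k=M(\Lambda^*)E_k,\qquad T_{kjl}=\big\langle E_j,\ DM(\Lambda^*)[F_k]\,E_l\big\rangle.$$

Lemma 1 holds with the same proof, since the higher Taylor terms of $M$ enter only the remainder.

For the 2×2 blocks of Lemma 3, differentiate the quadratic form $\langle G,M(\Lambda)G\rangle$. A diagonal change of $\Lambda$ moves its eigenvalues. A symmetric off-diagonal change of unit size rotates its eigenvectors at rate $1/(\lambda_1-\lambda_2)$. This gives

$$T_{kjl}=\lambda_1\xi_k\xi_j\xi_l+2\lambda_1(\partial_1h)\,\xi_k\chi_j\chi_l+2h\,\frac{\lambda_1-h}{\lambda_1-\lambda_2}\,\chi_k(\xi_j\chi_l+\chi_j\xi_l).$$

Hence Lemma 3, and with it Theorem 4, holds at every pair $\lambda_1\ne\lambda_2$ for which

$$\lambda_1\partial_1h\ne h\,\frac{\lambda_1-h}{\lambda_1-\lambda_2}.$$

If there is no such pair, then $\partial_1\big((\lambda_1-\lambda_2)/h\big)=1/\lambda_1$. Integrating from $\lambda_1=\lambda_2$ shows that $h$ is the logarithmic mean.

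For the logarithmic mean, $\frac d{dt}\log\Lambda=G$ and $\frac d{dt}\operatorname{tr}\Lambda=\langle\Lambda,G\rangle$. In (13), replace $\lambda\log\det\Lambda$ by $\langle\Lambda^*,\log\Lambda\rangle$. The sublevel sets are still compact and $\dot V=-\|p\|^2$, so the first part of the proof of Theorem 3 applies. ■

### B. The Burer–Monteiro form

The dual of (1) minimizes $\langle B,\Lambda\rangle$ subject to $p=0$ and $\Lambda\succeq0$. With $\Lambda=UU^\top$ and $U\in\mathbb R^{m\times m}$, its augmented Lagrangian is

$$\mathcal L(U,z)=\langle B,UU^\top\rangle-z^\top p+\tfrac\varrho2\|p\|^2.$$

For constants $\varrho,k_1,k_2>0$, consider the descent-ascent flow

$$\dot U=-\tfrac{k_1}4\nabla_U\mathcal L,\qquad\dot z=k_2\nabla_z\mathcal L.$$

With $x=z-\varrho p$ we have $\nabla_U\mathcal L=-2G(x)U$. Therefore

$$\dot\Lambda=k_1\,\Lambda\circ G(x),\qquad\dot x=-k_2p-\varrho\dot p.$$

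For $\varrho=k_1=k_2=1$ this is (4).

For general constants and $B=0$, put $\kappa=\varrho\sqrt{k_1/k_2}$. In the variable $\kappa x/\varrho$ and the time $k_2t/\varrho$, the system becomes (4) with the data $(\kappa\mathcal A,\kappa c)$. This scaling preserves elementary programs and their optimal multipliers. Theorems 3–5 therefore describe the evolution of $(z,UU^\top)$ for suitably scaled data. In particular, for each choice of the constants there is a 2×2 program on which the descent-ascent flow fails to converge from an open set of initial values $(U,z)$.
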